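\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\head}{\mathrm{head}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\tp}{\mathrm{top}}

\title{From Lorenz efficiency to Lorenz dominance:\\ one ranking for all measures of item fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much users must give up for a single ranking to satisfy all measures of fairness of exposure at once. Call a ranking $\delta$-safe if no user loses more than a fraction $\delta$ of her best utility. Different inequality measures select different $\delta$-safe rankings, whose Lorenz curves cross. We prove that there is nevertheless one ranking whose item exposures Lorenz-dominate those of \emph{every} $\delta$-safe ranking, and in which no user loses more than $\delta\ln(1/\delta)+O(\delta)$. Dominance is exact. The bound holds for all preferences and all numbers of users and items, and its leading constant is optimal for every choice of position weights. With one slot, the optimal loss is exactly $\delta\ln(e/\delta)$. For lists of length $K$ we also prove the bound $O((\delta\ln 2K)^{2/3})$, uniformly in the weights, which is tight for long lists. These rankings can be computed in polynomial time, and an additive version of the result holds in reciprocal recommendation.
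\end{abstract}

\section{Introduction}

A recommender system shares the attention of its users among item producers. Sharing it more equally has a cost for users, and two-sided fairness asks that this cost should not fall heavily on any of them. Suppose that a platform accepts to reduce the utility of each user by at most $1\%$. It must still decide what to do with this margin. It could raise the exposure of the least exposed item, reduce the Gini index, or limit the share of the most popular items. These goals lead to different rankings, and each of them favors a different part of the population of producers.

Do et al.~\cite{do21} proposed to compare such rankings through their whole Lorenz curves. They call a ranking Lorenz-efficient when its user and item curves are not jointly dominated, and they obtain efficient rankings by maximizing additive welfare functions. Do and Usunier~\cite{do22} then showed that generalized Gini welfare functions, with one parameter per user and per item, reach all efficient rankings.

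Efficiency says that no other ranking is better everywhere. It allows another ranking to be much better at some point of the item curve, for the same cost to users. The practitioner is therefore left with a high-dimensional normative choice. A \emph{dominant} ranking, whose curve is above all the others, would remove this choice on the item side. Dominant solutions are known to exist under special structure, such as dichotomous preferences~\cite{bm04}. For general convex problems, known results give dominance only up to a logarithmic factor~\cite{gm06}.

In this paper, we show that exact dominance can always be obtained by slightly increasing the margin granted to each user, and we determine by how much. To dominate all rankings in which each user loses at most $\delta$, a loss of $\delta\ln(1/\delta)+O(\delta)$ per user is sufficient and, in the worst case, necessary. The hidden constant depends only on the position weights. For example, with one slot there is always a ranking that costs no user more than $5.7\%$, and that gives the $k$ least exposed items, for all $k$ simultaneously, as much exposure as any ranking that costs no user more than $1\%$. For long lists the price changes form, and its worst case is of order $(\delta\ln K)^{2/3}$.

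The result is specific to two-sided fairness. If the competing rankings only have to preserve the \emph{average} utility of users, the price of dominance with one slot is of order $\sqrt\delta$. Protecting every user thus removes most of the conflict between notions of item fairness. The result also cannot be obtained by tuning the welfare functions of~\cite{do21}: on some instances, they reach dominance only by sacrificing almost all user utility.

Our method replaces the utility constraint of each user by limits on the attention she gives to items far down her list. These limits have a polymatroid structure, which is preserved when users are aggregated. Most of the work is to bound what a user can lose within them.

Section~\ref{sec:main} contains the framework and the main results. Section~\ref{sec:comp} compares them to other approaches, Section~\ref{sec:algo} gives the algorithms, and Section~\ref{sec:related} reviews related work. Proofs are in the appendices.

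\section{Two-sided fairness with a dominant ranking}\label{sec:main}

\subsection{Formal framework}

\paragraph{Terminology and notation.}
We write $[n]=\{1,\dots,n\}$, and $a(S)$ for the sum of the entries of a vector $a$ over a set $S$. We use the position-based model of~\cite{sj18,do21}. There is a finite set $\mathcal N$ of users and there are $m$ items. Item $j$ has value $\mu_{ij}\ge0$ for user $i$. The position weights are $v_1\ge\dots\ge v_K>0$, where $K\le m$, and $v_k=0$ for $k>K$. We let $V=\sum_kv_k$.

A (stochastic) ranking $P$ consists of one bistochastic matrix $P_i$ per user, with rows indexed by items and columns by positions. The \emph{exposure vector} of user $i$ is $x_i=P_iv$. User utilities and item exposures are
\[
u_i(P)=\sum_j\mu_{ij}x_{ij},\qquad e_j(P)=\sum_ix_{ij}.
\]
The best utility $u_i^*$ of user $i$ is obtained by sorting items by decreasing value.

\paragraph{Lorenz curves.}
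The generalized Lorenz curve of a vector $a$ is $L_k(a)=\min_{|S|=k}a(S)$, the sum of its $k$ smallest entries. We write $a\succeq_L b$ if $L_k(a)\ge L_k(b)$ for all $k$. Total exposure is constant, so $e(P)\succeq_L e(Q)$ holds if and only if every Schur-concave function is at least as large at $e(P)$ as at $e(Q)$~\cite{moa11}. This covers the minimum exposure, all sums $\sum_j\phi(e_j)$ with $\phi$ concave, all generalized Gini welfare functions, and the opposites of the Gini index and of the standard deviation. A ranking is \emph{Lorenz-efficient}~\cite{do21} if no other ranking has user and item curves that are both at least as high everywhere, with one strict inequality.

\begin{definition}
A ranking $P$ is \emph{$\delta$-safe} if $u_i(P)\ge(1-\delta)u_i^*$ for every user $i$. It is \emph{$\delta$-dominant} if $e(P)\succeq_L e(Q)$ for every $\delta$-safe ranking $Q$.
\end{definition}

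Safety is a usual way to protect users. It corresponds to the quality constraint of~\cite{biega18} and to the minimum normalized utility of~\cite{gcg24}. In general no ranking is both $\delta$-safe and $\delta$-dominant. Take one user, one slot of weight $1$, $\delta<1/2$, and values $(1,1-2\delta,0)$. The only $\delta$-safe exposure vector with no entry above $1/2$ is $(1/2,1/2,0)$, whereas other $\delta$-safe vectors give positive exposure to all items.

\subsection{The price of Lorenz dominance}

Let $\eps_v(\delta)$ be the smallest $\eps$ such that every recommendation problem with weights $v$ has a ranking that is $\eps$-safe and $\delta$-dominant. The numbers of users and items and the values $\mu$ are arbitrary. Our main result is the following.

\begin{theorem}\label{thm:main}
For all weights $v$ and all $\delta\in(0,1)$,
\begin{equation}\label{eq:main}
\delta\ln\frac1\delta+\delta\ \le\ \eps_v(\delta)\ \le\ \delta\ln\frac1\delta+\Big(\frac V{v_K}+3(K-1)\Big)\delta .
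\end{equation}
In particular, $\eps_v(\delta)=\delta\ln(e/\delta)$ when $K=1$. Moreover, for an absolute constant $C$,
\begin{equation}\label{eq:long}
\eps_v(\delta)\le C\,(\delta\ln 2K)^{2/3}.
\end{equation}
\end{theorem}

The next result shows that neither the term $K\delta$ nor the bound~\eqref{eq:long} can be improved in general.

\begin{proposition}\label{prop:tight}
\emph{(i)} If $\delta K^3\le1/2$ and $v_k=2-k/K$ for $k\le K$, then $\eps_v(\delta)\ge(K-1)\delta/4$.

\emph{(ii)} If $K\ge\max(512,1/\delta)$ and $v_k=k^{-1/2}$ for $k\le K$, then $\eps_v(\delta)\ge c\min\{1,(\delta\ln K)^{2/3}\}$ for an absolute constant $c>0$.
\end{proposition}

For the weights in (i), we thus have $\eps_v(\delta)=\Theta(\delta(K+\ln(1/\delta)))$ throughout the stated range. All these lower bounds hold with identical users, so differences in tastes do not increase the worst-case price in these regimes.

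In the language of~\cite{do21}, the part of the Lorenz frontier where users are well served is close to having a greatest element.

\begin{corollary}\label{cor:eff}
For every $\delta\in(0,1)$ there is a Lorenz-efficient ranking $P$ such that every $\delta$-safe ranking $Q$ satisfies
\[
e(P)\succeq_L e(Q)\qquad\text{and}\qquad u(P)\succeq_L(1-\eps_v(\delta))\,u(Q).
\]
\end{corollary}

\paragraph{Where the logarithm comes from.}
Consider one slot of weight $1$ and a user whose best item has value $1$. For each $z>0$, a $\delta$-safe ranking gives exposure at most $\delta/z$ to her items of value at most $1-z$. Let us keep only these constraints. They bear on nested sets, so they define the base polytope of a polymatroid. The sum of these polytopes over users is again a base polytope, and therefore has a Lorenz-dominant point~\cite{fujishige80,dr89}. The user now loses at most $\int_0^1\min(1,\delta/z)\,dz=\delta\ln(e/\delta)$. With several slots, the positions share one budget and compete for the same items. We handle this with Helly's theorem for~\eqref{eq:main}, and with a multiscale estimate for~\eqref{eq:long}.

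\paragraph{Additional theoretical results.}
The upper bounds are proved user by user. Users may therefore have different tolerances $\delta_i$, and each receives the guarantee for her own tolerance. The same bounds hold for groups of items and for exposure relative to merit (Appendix~\ref{app:groups}).

\subsection{Extension to reciprocal recommendation}

In reciprocal recommendation, each of $n$ users receives a ranking of the other users, and $\mu_{ij}=\mu_{ji}$. Following~\cite{do21}, the two-sided utility of user $j$ is
\[
\bar u_j(P)=u_j(P)+\sum_{i\ne j}\mu_{ij}x_{ij}.
\]
Its total is at most $U^*=2\sum_iu_i^*$, with equality for the sorted rankings. Safety still refers to $u_i$, the quality of the list shown to $i$. Even for small $\delta$, a $\delta$-safe ranking can move a constant fraction of $U^*$ from popular users to the others. Since total utility now varies, we measure dominance up to an additive error. Let
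\begin{equation}\label{eq:epsprime}
\eps'=\min\Big\{\delta\ln\frac1\delta+\Big(\frac V{v_K}+K(K-1)\Big)\delta,\ \ C(\delta\ln2K)^{2/3}\Big\}.
\end{equation}

\begin{theorem}\label{thm:recip}
Every reciprocal recommendation problem has an $\eps'$-safe ranking $P$ such that
\[
L_k(\bar u(P))\ge L_k(\bar u(Q))-\eps'U^*\qquad\text{for all $k$ and all $\delta$-safe $Q$.}
\]
For every fixed $v$, an error of $(1-o(1))\,\delta\ln(1/\delta)\,U^*$ is unavoidable in the worst case as $\delta\to0$, even if $P$ is not required to be safe.
\end{theorem}

\section{Comparison to welfare maximization and to average-utility constraints}\label{sec:comp}

\subsection{Additive welfare functions}

The welfare functions of~\cite{do21} are
\[
W_\theta(P)=(1-\lambda)\sum_i\psi(u_i(P),\alpha_1)+\lambda\sum_j\psi(e_j(P),\alpha_2),
\]
where $\theta=(\lambda,\alpha_1,\alpha_2)\in\Theta=(0,1)\times(-\infty,1)^2$, and $\psi(x,\alpha)$ is $x^\alpha$, $\ln x$ or $-x^\alpha$ when $\alpha$ is positive, zero or negative. Their maximizers are always Lorenz-efficient. However, they have no guarantee like Theorem~\ref{thm:main} that is independent of the number of items, even if $\theta$ is tuned to the instance.

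\begin{proposition}\label{prop:welfare}
For all $\delta,\eta\in(0,1)$, there is a problem with one user and one slot such that, for every $\theta\in\Theta$, if the maximizer of $W_\theta$ is $\delta$-dominant then it gives the user utility at most $\eta u^*$.
\end{proposition}

\subsection{The role of user-side fairness}

Much of the literature on fairness of exposure controls only the average utility of users. Dominance is then more expensive, because each competing ranking can concentrate its cost on a different set of users.

\begin{proposition}\label{prop:average}
Let $K=1$, $v_1=1$ and $u_i^*=1$ for all $i$, and consider the rankings whose average loss $1-\frac1{|\mathcal N|}\sum_iu_i$ is at most $\delta$. There is always a ranking of average loss at most $2\sqrt\delta$ whose exposures Lorenz-dominate all of theirs. If $\delta=1/G^2$ for an integer $G\ge2$, and $\gamma\in(0,1)$, there is a problem where this requires an average loss of at least $(1-\gamma)\sqrt\delta$.
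\end{proposition}

\section{Efficient inference of dominant rankings}\label{sec:algo}

On a given instance, the best trade-off can be computed exactly. Since $L_k(e)=\max_t\{kt-\sum_j(t-e_j)_+\}$, the maximum $F_k$ of $L_k$ over $\delta$-safe rankings is the value of a linear program~\cite{os03}. One more linear program minimizes $\eps$ over $\eps$-safe rankings with $L_k\ge F_k$ for all $k$. This achieves the bounds of Theorem~\ref{thm:main} in polynomial time. We now describe a lighter method, which achieves~\eqref{eq:epsprime}. It also introduces the objects used in the proofs.

\paragraph{Layers.}
Fix a user, drop her index, and label the items so that $\mu_1\ge\dots\ge\mu_m$. Let $w_k=v_k-v_{k+1}$ and $\nu_r=\mu_r-\mu_{r+1}$, with $\mu_{m+1}=0$. A \emph{layered vector} $y=(y_1,\dots,y_K)$ consists of vectors $y_k\in[0,1]^m$ with $y_k([m])=k$. We set $x_y=\sum_kw_ky_k$.

Every exposure vector has this form: take the \emph{canonical} layers, where $y_k(j)$ is the probability that $j$ is in the top $k$. Conversely, $x_y(S)\le\sum_kw_k\min(k,|S|)=v_1+\dots+v_{|S|}$, with equality for $S=[m]$. By the Hardy--Littlewood--P\'olya theorem~\cite{moa11}, $x_y=Pv$ for some bistochastic matrix $P$. The layers therefore need not be nested.

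The \emph{deficit} of $y$ is $d_y(k,r)=\min(k,r)-y_k([r])\ge0$. Summation by parts gives
\begin{equation}\label{eq:loss}
\loss(x_y):=u^*-\sum_j\mu_jx_y(j)=\sum_{k,r}w_k\nu_r\,d_y(k,r).
\end{equation}

\paragraph{Caps.}
Given \emph{caps} $D(k,r)\in[0,\infty]$, let $B(D)$ be the polytope of layered vectors with $d_y\le D$. Rescale the values so that $u^*=1$. (A user with $u^*=0$ is never harmed, and gets infinite caps.) We say that $D$ \emph{covers} $\delta$ if every exposure vector of loss at most $\delta$ equals $x_y$ for some $y\in B(D)$. The \emph{cost} of $D$ is the largest loss on $B(D)$.

Let $z_j=\mu_K-\mu_j$, and call item $j$ \emph{far} if $z_j>\delta/v_K$. The far items form a suffix of $\{K+1,\dots,m\}$. With the convention $\delta/0=\infty$, define
\[
D^\delta(k,r)=\begin{cases}
\delta/(w_k\nu_r)&\text{if }r<K,\\
0&\text{if item $r+1$ is far and }k<K,\\
\delta/(v_Kz_{r+1})&\text{if item $r+1$ is far and }k=K,\\
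\infty&\text{otherwise.}
\end{cases}
\]
Let also $D^*(k,r)$ be the largest deficit at $(k,r)$ of the canonical layers of a ranking of loss at most $\delta$.

\begin{proposition}\label{prop:caps}
Both $D^\delta$ and $D^*$ cover $\delta$. The cost of $D^\delta$ is at most $\delta\ln(1/\delta)+(V/v_K+K(K-1))\delta$, and the cost of $D^*$ is at most $C(\delta\ln2K)^{2/3}$.
\end{proposition}

Once the caps are fixed, the choice of an item-side objective no longer matters.

\begin{proposition}\label{prop:fw}
Give each user $i$ caps $D_i$ that cover $\delta$, and let $\mathcal E=\sum_i\{x_y:y\in B(D_i)\}$ be the resulting set of item exposures. All functions $\sum_j\phi(e_j)$ with $\phi$ strictly concave have the same maximizer $e^*$ on $\mathcal E$, and the corresponding rankings are $\delta$-dominant.

After $t$ iterations, the Frank--Wolfe algorithm for $\phi(x)=-x^2/2$ satisfies $\|e^{(t)}-e^*\|_2\le3|\mathcal N|V/\sqrt{t+2}$. An iteration takes one sort of the items and $O(Km\ln 2m)$ operations per user.
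\end{proposition}

Every iterate respects the caps, so the guarantee to users holds whenever the algorithm is stopped. Moreover, $D^\delta$ is nondecreasing in $\delta$. With these caps, increasing the single parameter $\delta$ never lowers any point of the Lorenz curve of $e^*$.

\section{Related work}\label{sec:related}

Fairness of exposure was developed in~\cite{sj18,biega18}, and Patro et al.~\cite{patro20} combined it with guarantees for users. The closest works to ours are~\cite{do21,do22}. They provide the model and the use of Lorenz curves, and their guarantee is efficiency. Kletti et al.~\cite{kletti22} use the polytope of exposure vectors to compute the trade-off between utility and one measure of unfairness. Greenwood et al.~\cite{gcg24} analyze the trade-off between the worst-off user and the worst-off item. In the reciprocal setting, Tomita and Yokoyama~\cite{ty24} aim at envy-freeness through Nash welfare. We are not aware of a previous result giving, for arbitrary preferences, one ranking that matches the optima of all inequality measures at a loss that vanishes with $\delta$ uniformly in the size of the market.

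The existence of Lorenz-dominant points in flow polytopes and base polytopes is classical \cite{veinott71,fujishige80,dr89,tamir95}. It yields the case $\delta=0$ of our problem, where only ties can be exploited. Lemmas~\ref{lem:orders} and~\ref{lem:greedy} below are forms of this theory and of Edmonds' greedy algorithm~\cite{edmonds70}, and we prove them for completeness. Schoot Uiterkamp~\cite{su22} shows that base polytopes are the only compact convex sets with such points for all weights and shifts. Banerjee et al.~\cite{bdk26} study majorization for the online allocation of polymatroid bases. Safe rankings do not form a base polytope, and our contribution is to determine the price of restoring dominance.

For general convex sets, Goel and Meyerson~\cite{gm06} approximate all points of the Lorenz curve within a logarithmic factor. In fair Bayesian persuasion, Banerjee et al.~\cite{bmsw24} allow the receiver to be approximately optimal, reduce the problem to network flow, and obtain approximate majorization. Bai et al.~\cite{bmsz25} extend this approach to polymatroids. We share with these works the idea of relaxing optimality to expose such a structure. In Theorem~\ref{thm:main}, however, there is no approximation on the item curve.

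The rates $\delta\ln(1/\delta)$ and $\delta^{2/3}$ are familiar in convex geometry. They are the extreme orders of the area covered by all caps of area $\delta$ of a planar convex body, as shown by B\'ar\'any and Larman~\cite{bl88}. This analogy guided our estimate for $D^*$ and our lower bounds, although we do not use their theorem.

\section{Conclusion}

When every user is protected, the many measures of fairness of exposure are nearly compatible. For fixed position weights, multiplying a small tolerance $\delta$ by about $\ln(1/\delta)$ allows one ranking to do as well as the best ranking for each of them, and this factor is optimal.

Several limitations remain. The bounds are informative for small $\delta$, and their constants are large for long lists. We determine $\eps_v(\delta)$ asymptotically for each $v$, and up to constants in the regimes of Proposition~\ref{prop:tight}, but not for every pair $(v,\delta)$. Some of our lower bounds use very large catalogues, so the price on real data may be much lower, and we have not measured it. Finally, the guarantees concern expected utilities under known preferences.

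\appendix

\section{Outline of the appendices}

\begin{itemize}
\item Appendix~\ref{app:orders} reduces dominance to a question about one ordering of the items, and proves Proposition~\ref{prop:fw}.
\item Appendix~\ref{app:upper} proves Proposition~\ref{prop:caps}, the upper bounds of Theorem~\ref{thm:main}, and Corollary~\ref{cor:eff}.
\item Appendix~\ref{app:lower} proves the lower bounds.
\item Appendix~\ref{app:recip} treats reciprocal recommendation, Appendix~\ref{app:comp} proves the results of Section~\ref{sec:comp}, and Appendix~\ref{app:groups} treats groups and merit.
\end{itemize}

\section{From orderings to Lorenz dominance}\label{app:orders}

A \emph{prefix} of an ordering $\pi$ is the set of its first $s$ elements, for some $s\ge1$.

\begin{lemma}\label{lem:orders}
Let $\mathcal A,\mathcal C\subset\R_+^n$ be nonempty and compact, with $\mathcal A$ convex, and let $\eta\ge0$. Suppose that for every ordering $\pi$ of $[n]$ there is $a\in\mathcal A$ with $a(S)\ge c(S)-\eta$ for all $c\in\mathcal C$ and all prefixes $S$ of $\pi$. Then there is $a\in\mathcal A$ with $L_k(a)\ge L_k(c)-\eta$ for all $c\in\mathcal C$ and all $k$.
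\end{lemma}

\begin{proof}
Let $F_k=\max\{0,\max_{c\in\mathcal C}L_k(c)-\eta\}$, so that $F_0=0$. As a maximum of convex sequences, $F$ is convex, and its increments $f_k=F_k-F_{k-1}$ are nondecreasing. The set $\mathcal Z=\{z\in\R^n:L_k(z)\ge F_k\text{ for all }k\}$ is closed and convex, is preserved by increasing coordinates, and contains all permutations of $f$.

Suppose that $\mathcal A\cap\mathcal Z=\emptyset$. Then some $p$ satisfies $\langle p,a\rangle<\inf_{z\in\mathcal Z}\langle p,z\rangle$ for all $a\in\mathcal A$, and necessarily $p\ge0$. Relabel the coordinates so that $p_1\ge\dots\ge p_n\ge p_{n+1}:=0$. For this ordering, the assumption gives $a\in\mathcal A$ with $a([k])\ge F_k$ for all $k$. Hence
\[
\langle p,a\rangle=\sum_k(p_k-p_{k+1})\,a([k])\ge\sum_k(p_k-p_{k+1})F_k=\langle p,f\rangle,
\]
which contradicts $f\in\mathcal Z$.
\end{proof}

\begin{lemma}\label{lem:greedy}
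For all caps $D$ and every ordering $\pi$ of the items, there is $y\in B(D)$ such that $y_k(S)\ge y'_k(S)$ for all $y'\in B(D)$, all $k$, and all prefixes $S$ of $\pi$.
\end{lemma}

\begin{proof}
The layers are constrained separately, so fix $k$. The cap at $r$ reads
\[
y_k(\{r+1,\dots,m\})\le D(k,r)+(k-r)_+ .
\]
Together with $y_k(j)\le1$ and $y_k([m])\le k$, these are constraints $y_k(A)\le b_A$ on a family of sets any two of which are nested or disjoint. Start from $0$ and, in the order $\pi$, increase each coordinate as much as the constraints allow.

Let $S$ be a prefix. Each $j\in S$ belongs to a set that is tight just after $j$ is processed, and this set $A$ satisfies $y_k(A\cap S)=b_A$. The maximal sets among these are disjoint and cover $S$. Summing over them gives $y'_k(S)\le\sum_Ab_A=y_k(S)$ for every nonnegative $y'_k$ that satisfies the constraints. Taking $S=[m]$ and the indicator of $[k]$ for $y'_k$ shows that $y_k([m])=k$.
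\end{proof}

We call this $y$ the \emph{greedy vector} of $D$ and $\pi$.

\begin{proof}[Proof of Proposition~\ref{prop:fw}]
For any ordering, the sum of the users' greedy exposure vectors maximizes $e(S)$ over $\mathcal E$ for all prefixes $S$. Lemma~\ref{lem:orders} with $\mathcal A=\mathcal C=\mathcal E$ and $\eta=0$ gives $e^*\in\mathcal E$ that dominates all of $\mathcal E$. It therefore maximizes $\sum_j\phi(e_j)$, uniquely when $\phi$ is strictly concave. Since the caps cover $\delta$, $\mathcal E$ contains the exposures of all $\delta$-safe rankings.

A Frank--Wolfe step minimizes $\langle e^{(t)},e\rangle$ over $\mathcal E$. Total exposure is constant, so summation by parts shows that a minimizer is given by the greedy vectors for the ordering by increasing $e^{(t)}_j$. In a layer, processing an item takes one minimum and one update over a range of suffix constraints, which costs $O(\ln 2m)$ with a segment tree.

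Let $h(e)=\|e\|_2^2/2$. With steps $2/(t+2)$, we have $h(e^{(t)})-h(e^*)\le2\,\mathrm{diam}(\mathcal E)^2/(t+2)$ by~\cite[Theorem~1]{jaggi13}. We conclude with $\mathrm{diam}(\mathcal E)^2\le2(|\mathcal N|V)^2$ and $\|e^{(t)}-e^*\|_2^2/2\le h(e^{(t)})-h(e^*)$.
\end{proof}

\section{Upper bounds}\label{app:upper}

Until Appendix~\ref{app:conclude}, we consider one user with $u^*=1$ and use the notation of Section~\ref{sec:algo}.

\subsection{Items outside the top $K$}

Separating $r<K$ from $r\ge K$ in~\eqref{eq:loss} writes the loss as the sum of two nonnegative terms:
\[
\head(x)=\sum_{r<K}\nu_r\big(v([r])-x([r])\big),\qquad
\tail(x)=\sum_{j>K}z_jx(j)=\int_0^{\mu_K}x(\{j:z_j>z\})\,dz .
\]
Let $D^{\tail}$ be equal to $D^\delta$ for $r\ge K$, and infinite for $r<K$. For $r\ge K$ we have $d_y(k,r)=y_k(\{r+1,\dots,m\})$, so these caps only involve items $j>K$.

\begin{lemma}\label{lem:tail}
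The caps $D^{\tail}$ cover $\delta$. Every $y\in B(D^{\tail})$ satisfies $\tail(x_y)\le\delta V/v_K+\delta\ln(1/\delta)$.
\end{lemma}

\begin{proof}
Let $\loss(x)\le\delta$, and let $R$ be the set of far items. Since $\tail(x)\le\delta$, we have $x(R)<v_K=w_K$. Among the layered vectors with $x_y=x$, choose one that minimizes $\sum_{k<K}y_k(R)$. We claim that this minimum is zero.

Suppose that $y_k(a)>0$ for some $a\in R$ and $k<K$. Then $w_k>0$, since otherwise we could replace $y_k$ by the indicator of $[k]$. As $y_K(R)<1$, the layer $y_K$ has mass larger than $K-1$ outside $R$, so it is positive on at least $K$ items outside $R$. The layer $y_k$ equals $1$ on fewer than $K$ items. Hence some $j\notin R$ has $y_K(j)>0$ and $y_k(j)<1$. For small $t>0$, move mass $t/w_k$ from $a$ to $j$ in $y_k$, and mass $t/w_K$ from $j$ to $a$ in $y_K$. This is feasible because $y_K(a)<1$. It preserves $x_y$ and contradicts minimality.

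Thus $y$ satisfies the zero caps. If item $r+1$ is far, then $v_Kz_{r+1}\,y_K(\{r+1,\dots,m\})\le\tail(x)\le\delta$, so $y\in B(D^{\tail})$.

Now let $y\in B(D^{\tail})$ be arbitrary. The exposure of $\{j:z_j>z\}$ is always at most $V$. For $z\ge\delta/v_K$, this set is empty or is a suffix whose first item $r+1$ is far, so its exposure is at most $\delta/z_{r+1}\le\delta/z$. The bound follows by integrating up to $\mu_K\le1/v_K$.
\end{proof}

\subsection{Items inside the top $K$}

\begin{lemma}\label{lem:helly}
Let $f(S)$ be the largest exposure of a set $S$ among exposure vectors of loss at most $\delta$. For every ordering $\pi$, there is $y\in B(D^{\tail})$ with $\head(x_y)\le(2K-1)\delta$ and $x_y(S)\ge f(S)$ for all prefixes $S$ of $\pi$.
\end{lemma}

\begin{proof}
We first show that any $q\ge1$ prefixes $S_1,\dots,S_q$ can be served together with loss at most $q\delta$. By Lemma~\ref{lem:tail}, $f(S_s)$ is attained by some $y^{(s)}\in B(D^{\tail})$ of loss at most $\delta$. Let $D=\max_sd_{y^{(s)}}$, and let $y$ be the greedy vector of $D$ and $\pi$. Since $D\le D^{\tail}$ and $D\le\sum_sd_{y^{(s)}}$, Lemma~\ref{lem:greedy} and~\eqref{eq:loss} give
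\begin{equation}\label{eq:merge}
y\in B(D^{\tail}),\qquad\loss(x_y)\le q\delta,\qquad x_y(S_s)\ge f(S_s)\quad\text{for all }s\in[q].
\end{equation}

Next we reduce the dimension. Let $T=\{K+1,\dots,m\}$ and
\[
\Phi(y)=\big(x_y(1),\dots,x_y(K),\ y_1(T),\dots,y_K(T)\big).
\]
The points $(\xi,t)$ of the polytope $Y=\Phi(B(D^{\tail}))$ satisfy $\sum_j\xi_j+\sum_kw_kt_k=V$, so $Y$ has dimension at most $2K-1$. The quantity $\head(x_y)$ is an affine function of $\Phi(y)$.

Let $\rho_k(S)$ be the largest mass on $S\cap T$ of a vector in $[0,1]^T$ that satisfies the caps $D^{\tail}(k,\cdot)$. Define the concave function
\[
g_S(\xi,t)=\xi(S\cap[K])+\sum_kw_k\min\{t_k,\rho_k(S)\}.
\]
Clearly $x_y(S)\le g_S(\Phi(y))$ on $B(D^{\tail})$. Moreover, each point $(\xi,t)$ of $Y$ has a preimage for which equality holds for all prefixes of $\pi$. To see this, take any preimage and keep its coordinates in $[K]$. In layer $k$, refill $T$ greedily in the order $\pi$, stopping when the mass reaches $t_k$. Without the stopping rule, the greedy procedure would give mass $\rho_k(S)$ to $S\cap T$ for each prefix $S$, by the argument of Lemma~\ref{lem:greedy}. Since $t_k\le\rho_k([m])$, the mass $t_k$ is reached, and $S\cap T$ receives $\min\{t_k,\rho_k(S)\}$.

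Consider the convex subsets of $Y$ given by $\{g_S\ge f(S)\}$, one for each prefix, and by $\{\head\le(2K-1)\delta\}$. The last one contains the image of the sorted ranking. By~\eqref{eq:merge}, any $2K$ or fewer of these sets have a common point, because a subfamily containing the last set involves at most $2K-1$ prefixes. Helly's theorem states that finitely many convex sets in dimension $d$ have a common point if any $d+1$ or fewer of them do. We take such a point, and its preimage constructed above.
\end{proof}

\subsection{Long lists}

\begin{lemma}\label{lem:long}
For an absolute constant $C$, $\ \sum_{k,r}w_k\nu_rD^*(k,r)\le C(\delta\ln2K)^{2/3}$.
\end{lemma}

\begin{proof}
Canonical layers, their deficits $d$, and $D^*$ are defined for all $k,r\in[m]$. We set $w_k=\nu_k=0$ for $k>m$ and ignore these indices. For $k\le r$, $d(k,r)$ is the expected number of items $j>r$ in the first $k$ positions. For $r\le k$, it is the expected number of items $j\le r$ placed after position $k$. Consequently:
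\begin{itemize}
\item[(P1)] $d(k,r)\le\min(k,r)$, and $d$ changes by at most $1$ when $k$ or $r$ changes by $1$.
\item[(P2)] $d(k',r')\ge d(k,r)$ if $k\le k'\le r'\le r$, and also if $r\le r'\le k'\le k$.
\end{itemize}
We bound the sum over pairs $k\le r$. The sum over $r\le k$ is treated identically after exchanging $(v,w)$ and $(\mu,\nu)$. In both sums, nonzero terms have $\min(k,r)\le K$.

\emph{Step 1: rectangles.}
Let $A$ and $A'$ be intervals of integers with $\max A<\min A'$. For all $H>0$ and $\gamma\in(0,1]$, we claim that
\begin{equation}\label{eq:rect}
\sum_{k\in A,\,r\in A'}w_k\nu_r\min\{H,D^*(k,r)\}\le\frac{\delta}{\gamma^2}\Big(\frac{H\,w(A)\,\nu(A')}\delta\Big)^\gamma .
\end{equation}
Let $a_k=w(A\cap[k,\infty))$ and $b_r=\nu(A'\cap[1,r])$. Applying (P2) and~\eqref{eq:loss} to a ranking that attains $D^*(k,r)$ gives $a_kb_rD^*(k,r)\le\delta$. The cells $(a_k-w_k,a_k]\times(b_r-\nu_r,b_r]$ partition $(0,w(A)]\times(0,\nu(A')]$. The sum is therefore at most the integral of $\min\{H,\delta/(st)\}$ over the points $(s,t)$ of this rectangle. Bounding the integrand by $H^\gamma(\delta/(st))^{1-\gamma}$ proves~\eqref{eq:rect}.

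\emph{Step 2: one scale.}
Let $N\le K$ be a power of two, $J=\{N,\dots,2N-1\}$, and $X=X_N=Nv_N\mu_N/\delta$. We show that the pairs $k\le r$ with $k\in J$ contribute $O(\delta X^{1/3})$. For these pairs $D^*(k,r)<2N$. We also have $w(J)\le v_N$ and $\nu([N,\infty))=\mu_N$. By~\eqref{eq:rect} with $H=2N$ and $\gamma=1/3$, the pairs with $r\ge2N$ contribute at most $9\delta(2X)^{1/3}$.

Assign each remaining pair to the smallest dyadic subinterval $I$ of $J$ that contains $k$ and $r$ and satisfies $D^*(k,r)\le3|I|$. The interval $J$ always qualifies. Let $\chi_I=|I|\,w(I)\,\nu(I)/\delta$, and let $\gamma$ be either $1/2$ or $1/4$. The pairs assigned to $I$ are of three kinds.
\begin{itemize}
\item If $|I|=1$, the only possible pair contributes at most $\min\{\delta,3\delta\chi_I\}\le3\delta\chi_I^\gamma$.
\item The pairs with $k$ and $r$ in different halves of $I$ contribute at most $48\delta\chi_I^\gamma$, by~\eqref{eq:rect} with $H=3|I|$.
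\item Suppose that some assigned pair lies in one half $I'$ of $I$. By minimality, $D^*(k,r)>3|I'|$. By (P1), a ranking that attains this value has deficit at least $|I'|$ on $I'\times I'$. Its loss is at most $\delta$, so $\chi_{I'}\le1$. All assigned pairs in $I'$ then contribute at most $3|I|\,w(I')\,\nu(I')=6\delta\chi_{I'}\le6\delta\chi_{I'}^\gamma$.
\end{itemize}
The total contribution of these pairs is at most $54\,\delta\sum_I\min\{\chi_I^{1/2},\chi_I^{1/4}\}$. Consider the level where $J$ is divided into $M$ intervals. Two applications of the Cauchy--Schwarz inequality give
\[
\sum_{|I|=N/M}\chi_I^{1/2}\le(X/M)^{1/2},\qquad\sum_{|I|=N/M}\chi_I^{1/4}\le M^{1/2}(X/M)^{1/4}=(XM)^{1/4}.
\]
We use the first bound for $M>X^{1/3}$ and the second for $M\le X^{1/3}$. Since $M$ ranges over powers of two, both series are geometric, and their total is at most $10X^{1/3}$.

\emph{Step 3: all scales.}
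The sequence $v_j\mu_j$ is nonincreasing with sum $1$, so $\sum_NX_N\le2/\delta$. There are at most $\log_22K$ values of $N$. H\"older's inequality gives $\sum_NX_N^{1/3}\le(\log_22K)^{2/3}(2/\delta)^{1/3}$, and the lemma follows.
\end{proof}

\subsection{Conclusion of the proofs}\label{app:conclude}

\begin{proof}[Proof of Proposition~\ref{prop:caps}]
An exposure vector of loss at most $\delta$ has a representation $y\in B(D^{\tail})$. By~\eqref{eq:loss}, $w_k\nu_rd_y(k,r)\le\delta$ for all $k$ and $r$, so $y\in B(D^\delta)$. On $B(D^\delta)$, the head consists of $K(K-1)$ terms that are each at most $\delta$, and Lemma~\ref{lem:tail} bounds the tail. The caps $D^*$ cover $\delta$ by definition, and their cost is bounded by~\eqref{eq:loss} and Lemma~\ref{lem:long}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Let $\eps$ be the right-hand side of~\eqref{eq:main}, and fix an ordering $\pi$. Give each user the exposure vector of Lemma~\ref{lem:helly}, or the ranking $\pi$ if $u_i^*=0$. The head is zero when $K=1$, and $2K-1\le3(K-1)$ when $K\ge2$. With Lemma~\ref{lem:tail}, this shows that the ranking is $\eps$-safe. Each user gives each prefix of $\pi$ at least as much exposure as she does in any $\delta$-safe ranking. We conclude by Lemma~\ref{lem:orders} with $\eta=0$, where $\mathcal A$ and $\mathcal C$ are the item exposures of $\eps$-safe and $\delta$-safe rankings. The bound~\eqref{eq:long} follows from Propositions~\ref{prop:caps} and~\ref{prop:fw} with the caps $D^*$.
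\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
An $\eps_v(\delta)$-safe and $\delta$-dominant ranking satisfies both inequalities. Among the rankings whose two Lorenz curves are at least as high as its own, choose one that maximizes the sum of all points of both curves. It satisfies the inequalities and is Lorenz-efficient.
\end{proof}

\section{Lower bounds}\label{app:lower}

We use a single user, with items sorted by decreasing value. With several identical users, the same arguments apply to their average exposure vector. Let $\tp_r(x)$ be the sum of the $r$ largest entries of $x$. Total exposure is constant, so a $\delta$-dominant exposure vector $x$ satisfies
\begin{equation}\label{eq:top}
x([r])\le\tp_r(x)\le\tp_r(x')\qquad\text{for all $r$ and all $\delta$-safe $x'$.}
\end{equation}
Recall also that $\loss(x)=\sum_r\nu_r(v([r])-x([r]))$, where all terms are nonnegative.

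\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Rescale $v$ so that $V=1$. Fix an integer $T\ge1$ and $\gamma\in(0,1)$. The items are divided into levels $t=0,\dots,T$, and those of level $t$ have value $1-t/T$. Level $0$ has $K$ items, so $u^*=1$. Level $t\ge1$ has $\lceil r_t/\gamma\rceil$ items, where $r_t$ is the number of items in the previous levels.

For $t\ge1$, let $M_t=\min\{1,\delta T/t\}$. With probability $M_t$, the ranking $Q_t$ fills the $K$ slots uniformly at random from level $t$. Otherwise it shows level $0$. Its loss is $M_tt/T\le\delta$, and its $r_t$ most exposed items receive at most $1-M_t+\gamma$.

Let $\tau_t$ be the exposure that a $\delta$-dominant ranking gives to levels $t,\dots,T$. By~\eqref{eq:top}, $\tau_t\ge M_t-\gamma$. Its loss is therefore
\[
\frac1T\sum_{t=1}^T\tau_t\ge\frac1T\sum_{t=1}^TM_t-\gamma .
\]
As $T\to\infty$ and $\gamma\to0$, this tends to $\int_0^1\min\{1,\delta/z\}\,dz=\delta\ln(1/\delta)+\delta$.
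\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
(i) Take $K$ items with values $\mu_j=1-(j-1)\delta K^2\in[1/2,1]$. Then $K/2\le u^*\le2K$. For $r<K$, exchange positions $r$ and $r+1$ of the sorted ranking with probability $1/2$. The loss is $\delta K/2\le\delta u^*$, and $\tp_r$ becomes $v([r])-1/(2K)$. By~\eqref{eq:top}, a $\delta$-dominant ranking loses at least $(K-1)\delta K/2\ge(K-1)\delta u^*/4$.

(ii) Take $K$ items with values $\mu_j=j^{-1/2}$, so that $\ln K\le u^*\le1+\ln K$. Let $\gamma$ be the largest element of $\{1,1/2,1/4,\dots\}$ with $\gamma^3\le\delta\ln K$. Then $\gamma^3\ge\min\{1,\delta\ln K\}/8\ge1/(8K)$. The number of powers of two $N$ with $2/\gamma\le N\le K/2$ is thus at least $\frac23\log_2K-3\ge\frac13\log_2K$. For each of them, divide $\{N,\dots,2N-1\}$ into $1/\gamma$ consecutive blocks of size $s=\gamma N\ge2$.

Shuffling one block $A$ of the sorted ranking uniformly replaces its exposures by their mean $\bar v$. The loss is $\ell_A=\sum_{k\in A}(v_k-\bar v)^2$. In $A$, consecutive weights differ by at least $(2N)^{-3/2}/2$ and by at most $N^{-3/2}/2$. For $s$ consecutive integers, the sum of squared deviations from the mean is $s(s^2-1)/12\in[s^3/16,s^3/12]$. Hence
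\[
\gamma^3/512\le\ell_A\le\gamma^3/48\le\delta u^*,
\]
and the shuffled ranking is $\delta$-safe. Its exposure vector $x^A$ is still nonincreasing, so~\eqref{eq:top} gives $x([r])\le x^A([r])$ for every $\delta$-dominant $x$. The terms of the loss of $x^A$ vanish for $r\notin A$, and the blocks are disjoint. Therefore
\[
\loss(x)\ge\sum_A\ell_A\ge\frac{\gamma^2\log_2K}{1536}.
\]
Dividing by $u^*$ gives the result.
\end{proof}

\section{Reciprocal recommendation}\label{app:recip}

\begin{proof}[Proof of Theorem~\ref{thm:recip}]
\emph{Upper bound.}
By Proposition~\ref{prop:caps}, each user $i$ has caps that cover $\delta$ and under which she loses at most $\eps'u_i^*$. Fix an ordering $\pi$ of the users. Let $P^\pi$ give each user her greedy vector for the restriction of $\pi$ to the other users. This ranking is $\eps'$-safe.

Let $Q$ be $\delta$-safe and let $S$ be a prefix of $\pi$. Consider a user $i$, with greedy vector $y$ and candidates labeled by decreasing value. Let $y'$ represent her exposure vector in $Q$ within her caps, and let $S'=S\setminus\{i\}$. By Lemma~\ref{lem:greedy}, $y'_k(S')\le y_k(S')$. Hence
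\begin{align*}
\sum_{j\in S'}\mu_j\big(y'_k(j)-y_k(j)\big)&\le\sum_{j\in S'}(\mu_j-\mu_k)\big(y'_k(j)-y_k(j)\big)\\
&\le\sum_{j\le k}(\mu_j-\mu_k)(1-y_k(j))+\sum_{j>k}(\mu_k-\mu_j)y_k(j)\\
&=\sum_{j\le k}\mu_j-\sum_j\mu_jy_k(j).
\end{align*}
After multiplying by $w_k$ and summing over $k$, the right-hand side becomes the loss of user $i$. The utility that her list brings to $S'$ is therefore at most $\eps'u_i^*$ lower in $P^\pi$ than in $Q$. The same holds for the utility that it brings to herself. Summing over $i$ gives $\bar u(P^\pi)(S)\ge\bar u(Q)(S)-\eps'U^*$. We conclude by Lemma~\ref{lem:orders} with $\eta=\eps'U^*$, applied to the two-sided utilities of $\eps'$-safe and $\delta$-safe rankings.

\emph{Lower bound.}
Suppose that an error $\eps U^*$ can be achieved on every instance, and let $V=1$. Turn the $m$ items of the instance with levels from Appendix~\ref{app:lower} into \emph{popular} users. Add $N$ \emph{ordinary} users, each with mutual value $1-t/T$ with the popular users of level $t$. All other values are zero. We let $N\to\infty$ with $m$ fixed. The lists of popular users contribute $O(m)$ to any sum of utilities, and $U^*=2N+O(m)$.

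Let $P$ have error at most $\eps U^*$. Let $\tau_t$ be the average exposure that ordinary users give outside levels $0,\dots,t-1$. Their average loss is $\frac1T\sum_{t=1}^T\tau_t$. Comparing total utilities with the sorted ranking shows that this is at most $\eps+o(1)$.

Now let $k=N+m-r_t$. Removing the levels below $t$ shows that $L_k(\bar u(P))\le N(1+\tau_t)+O(m)$. Let $Q$ give the ranking $Q_t$ to ordinary users and the sorted ranking to popular users. It is $\delta$-safe, its total utility is at least $2N(1-\delta)$, and its $r_t$ best-off users receive at most $N(1-M_t+\gamma)+O(m)$. The guarantee at $k$ thus gives
\[
\tau_t\ge M_t-\gamma-2\delta-2\eps-o(1).
\]
Fix $h\in[\delta,1]$, and sum over $t\le hT$. Letting $N\to\infty$, then $T\to\infty$ and $\gamma\to0$, we obtain
\[
\eps\ge\delta\ln(eh/\delta)-2h(\delta+\eps).
\]
The choice $h=1/\ln(1/\delta)$ yields $\eps\ge(1-o(1))\,\delta\ln(1/\delta)$.
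\end{proof}

\section{Comparison to other approaches}\label{app:comp}

\begin{proof}[Proof of Proposition~\ref{prop:welfare}]
Let $v_1=1$. Take one item of value $1$, $s$ items of value $1-\delta$, and $s'$ items of value $0$. The derivative of $\psi(x,\alpha_2)$ is a positive multiple of $x^{\alpha_2-1}$, which is infinite at $0$. The maximizer of $W_\theta$ therefore gives positive exposure to every item. By strict concavity, items of equal value have equal exposures, which we denote by $a$, $b$ and $c$ for the three kinds. The first-order conditions say that $e_j^{\alpha_2-1}$ is an affine function of $\mu_j$. With the inequality of arithmetic and geometric means,
\[
b^{\alpha_2-1}=(1-\delta)a^{\alpha_2-1}+\delta c^{\alpha_2-1}\ge(a^{1-\delta}c^\delta)^{\alpha_2-1}.
\]
Since $\alpha_2<1$, we get $b\le a^{1-\delta}c^\delta\le(s')^{-\delta}$.

The uniform distribution on the first $s+1$ items is $\delta$-safe, so dominance forces $a\le1/(s+1)$. The utility of the user is then at most $1/(s+1)+s(s')^{-\delta}$. This is below $\eta$ if we choose $s$, and then $s'$, large enough.
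\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:average}]
\emph{Upper bound.}
Let $N=|\mathcal N|$, and call an item \emph{good} for a user if its value is at least $1-\sqrt\delta$. Fix an ordering $\pi$, and show each user her first good item. In a ranking $Q$ of average loss at most $\delta$, users give total exposure at most $N\sqrt\delta$ to items that are not good for them. Our exposures thus satisfy $e(S)\ge e(Q)(S)-N\sqrt\delta$ for every prefix $S$.

Now remove exposure $N\sqrt\delta$, starting from the last items of $\pi$, and give it to the first item. Each prefix receives $\min\{N,e(S)+N\sqrt\delta\}\ge e(Q)(S)$, and the average loss is at most $2\sqrt\delta$. Lemma~\ref{lem:orders} applies.

\emph{Lower bound.}
Take $G$ users and disjoint nonempty sets of items $F_1,H_1,\dots,F_G,H_G$, each at least $1/\gamma$ times as large as the union of those before it. User $g$ has value $1$ on $F_g$, value $1-1/G$ on $H_g$, and value $0$ elsewhere. Let $A_g$ be the union of the sets before $H_g$.

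Consider the ranking where user $g$ is served uniformly from $H_g$, and every other user $g'$ uniformly from $F_{g'}$. Its average loss is $1/G^2=\delta$, and its $|A_g|$ most exposed items receive at most $g-1+\gamma$. A dominating ranking therefore has $e(A_g)\le g-1+\gamma$ for all $g$.

In such a ranking, let $a_g$ be the exposure that user $g$ gives to $H_g$, and let $b$ be the total exposure that users give to items they value at $0$. Then $e(A_g)\ge g-a_g-b$, so $a_g+b\ge1-\gamma$. The total loss is $b+\frac1G\sum_ga_g\ge1-\gamma$, and the average loss is at least $(1-\gamma)/G$.
\end{proof}

\section{Groups of items and merit}\label{app:groups}

Partition the items into $n$ groups with merits $q_1,\dots,q_n>0$. For a vector $a$ of group exposures, the merit-weighted Lorenz curve is
\[
L^q_a(s)=\min\{\langle z,a\rangle:z\in[0,1]^n,\ \langle z,q\rangle=s\}.
\]
It is convex, and is obtained by accumulating groups by increasing $a_g/q_g$. The upper bounds of Theorem~\ref{thm:main} hold for dominance of these curves.

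Indeed, every ordering of the groups can be refined into an ordering of the items, so only Lemma~\ref{lem:orders} needs to be adapted. Let $F(s)=\max_{c\in\mathcal C}L^q_c(s)$ and $\mathcal Z=\{z:z(S)\ge F(q(S))\text{ for all }S\}$. For any labeling of the groups, let $f_k=F(q([k]))-F(q([k-1]))$. Since $F$ is convex and $F(0)=0$,
\[
f(S)\ge\sum_{k\in S}\big(F(q(S\cap[k]))-F(q(S\cap[k-1]))\big)=F(q(S)),
\]
so $f\in\mathcal Z$. We also have $c(S)\ge L^q_c(q(S))$ for all $c$ and $S$. The same separation argument therefore gives $a\in\mathcal A\cap\mathcal Z$. The curve $L^q_a$ is then above $F$ at its breakpoints and endpoints. It is linear between these points and $F$ is convex, so $L^q_a\ge F$ everywhere.

\end{document}
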